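# Sharp bounds on causal effects for semi-competing risks data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With semi-competing risks data, treatment effects on disease onset and on death can be defined among units who would develop the disease under both treatments, or under neither. Nevo and Gorfine bounded these effects under order preservation, and identified them under a frailty model whose cross-world dependence is supplied by the analyst. We strengthen both results. Under order preservation, we give the exact identified set when follow-up is finite, so that even the sizes of the strata are unknown. We then drop order preservation and derive sharp bounds that require neither a frailty distribution nor a cross-world copula. These bounds solve an optimal transport problem determined by the observable ratio of the two cause-specific hazards. Under complete follow-up, the bounds on the onset effect curve collapse exactly when these hazards are proportional in both arms. For effects on the first event, the identified sets of Gamma frailty models increase with the frailty variance and converge to our bounds.

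## 1 Introduction

In many cohort studies, death can prevent a disease from occurring, whereas the disease does not end follow-up for death. The resulting observations are known as semi-competing risks data. An example is the study of the APOE ε4 allele, Alzheimer's disease and mortality. Comparing onset ages among diagnosed participants does not give a causal effect, because the allele also changes who is diagnosed.

Nevo and Gorfine (2022), henceforth NG, addressed this problem in the spirit of principal stratification (Frangakis and Rubin, 2002). They defined effects among the *always-diseased* and the *never-diseased*. Their Proposition 1 bounds these effects under order preservation, and their Proposition 2 improves one bound under a ranking assumption. Their Proposition 4 identifies the effects when the two potential worlds are linked by a bivariate frailty. (Numbering follows the arXiv version of October 2020.)

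Both approaches leave a gap. The bounds depend on the lifetime risk of disease in each arm, which is unknown if some participants are alive and healthy when the study ends. The frailty formula needs a parametric frailty family and a cross-world copula, and no data can check the copula.

When selection is fully observed, sharp bounds follow by trimming (Horowitz and Manski, 1995; Zhang and Rubin, 2003; Imai, 2008; Lee, 2009). Semenova, Khandamiryan and Korobka (2026) treat strata whose shares are only partially identified, and Ji, Lei and Spector (2023) use optimal transport for covariate-assisted bounds. Chen, Harhay and Li (2026) obtain sharp bounds indexed by user-chosen sensitivity parameters. For semi-competing risks, Zehavi et al. (2025) extend NG's bounds to strata defined within an observed time window.

Cross-world independence given measured covariates was used by Hayden, Pauler and Schoenfeld (2005). Later work conditions on a latent frailty and specifies its distribution (Axelrod and Nevo, 2023; Comment et al., 2025; Zehavi et al., 2025). We know of no earlier result on what NG's frailty assumption identifies when that distribution is left free.

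Our contributions are the following.

- We find the exact joint identified set of an always-diseased and a never-diseased effect under order preservation and finite follow-up (Proposition 1).
- We show that NG's ranking assumption on onset times, imposed at all times, also bounds the effect on death, and we give the sharp lower bound (Proposition 2).
- We obtain sharp bounds without order preservation, a frailty distribution or a copula (Proposition 3). This is our main result.
- We prove that, for effects on the first event, Gamma frailty models give nested identified sets that exhaust these bounds (Proposition 4).
- We give closed-form consequences and a necessary and sufficient condition for point identification (Proposition 5).

All proofs are in the Supplementary Materials (SM) at the end of the paper.

## 2 Notation and causal estimands

For $a=0,1$, write $T_1(a)$ for the potential time of disease onset and $T_2(a)<\infty$ for the potential time of death. We set $T_1(a)=\infty$ if death comes first. Let
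$$D(a)=I\{T_1(a)\le T_2(a)\},\qquad T(a)=\min\{T_1(a),T_2(a)\},\qquad \eta_a=\Pr[D(a)=1].$$
We assume that $T(a)$ has a density, and that $T_2(a)$ has a conditional density given a finite $T_1(a)$.

The values $(1,1),(0,0),(0,1),(1,0)$ of $(D(0),D(1))$ define the always-diseased ($ad$), never-diseased ($nd$), harmed ($dh$) and protected ($dp$) strata. Their proportions are $\pi_{ad},\pi_{nd},\pi_{dh},\pi_{dp}$.

Follow-up ends at $\tau\in(0,\infty]$. Let $Y(a)$ be the pair $(T_1(a),T_2(a))$ with every entry exceeding $\tau$ replaced by $\infty$. Throughout, $h$ and $g$ are bounded, non-negative, measurable functions that vanish at $(\infty,\infty)$. The estimands are
$$\Delta_{ad}(h)=E[h(Y(1))-h(Y(0))\mid ad],\qquad \Delta_{nd}(g)=E[g(Y(1))-g(Y(0))\mid nd].$$

This notation covers all seven of NG's estimands at finite times $t\le\tau$.

- The function $I\{T_j\le t\}$ gives the risk differences $\Delta_{1,ad}(t)$, $\Delta_{2,ad}(t)$ and $\Delta_{2,nd}(t)$.
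- The function $(t-T_j)_+$ gives the restricted mean effects, with the sign reversed.
- The function $\{\min(T_2,t)-T_1\}_+$ gives the effect on time lived with the disease.

A *first-event effect* is any $\Delta_{nd}(g)$, or any $\Delta_{ad}(h)$ for which $h$ depends only on $T_1$.

A central role is played by
$$p_a(s)=\Pr[D(a)=1\mid T(a)=s]=\frac{\lambda_{01}(s\mid a)}{\lambda_{01}(s\mid a)+\lambda_{02}(s\mid a)},$$
where $\lambda_{01}$ and $\lambda_{02}$ are the population hazards of disease and of death among healthy units.

## 3 Identifiability

Let $A$ be the treatment received and $C(a)$ the potential censoring time.

**Assumption 1** (*SUTVA and strong ignorability*). The actual event and censoring times are the potential ones at $a=A$. Moreover, $A$ is independent of all potential times and $0<\Pr(A=1)<1$.

**Assumption 2** (*Independent censoring*). $C(a)$ is independent of $\{T_1(a),T_2(a)\}$, $C(a)\le\tau$, and $\Pr[C(a)\ge t]>0$ for $t<\tau$.

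Under these assumptions, the data determine the laws of $Y(0)$ and $Y(1)$ and say nothing more about the event times (Section 3.3). The *identified set* of an effect consists of its values over all joint laws of the potential outcomes that have these marginals and satisfy the stated assumptions.

The function $p_a$ is identified only up to time $\tau$. Knowledge about later times may be added as follows.

**Assumption 3** (*Late events*). For $s>\tau$, $p_a(s)$ lies in a given interval $J_a=[\underline p_a,\overline p_a]\subseteq[0,1]$.

This is no restriction when $J_a=[0,1]$ or $\tau=\infty$. Put $d_a=\Pr[D(a)=1,\,T(a)\le\tau]$ and $u_a=\Pr[T(a)>\tau]$. Then $\eta_a$ can be any number between
$$\underline\eta_a=d_a+u_a\underline p_a\qquad\text{and}\qquad\overline\eta_a=d_a+u_a\overline p_a .$$

### 3.1 Bounds under order preservation

**Assumption 4** (*Order preservation*). $D(0)\le D(1)$.

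Suppose that $\underline\eta_0>0$ and $\overline\eta_1<1$, so that both strata of interest are non-empty. Define
$$x_a=E[D(a)h(Y(a))],\qquad y_a=E[\{1-D(a)\}g(Y(a))].$$
Let $K_{ad}(m)=\int_{1-m}^1Q(v)\,dv$, where $Q$ is the quantile function of $D(1)h(Y(1))$. Define $K_{nd}$ in the same way from $\{1-D(0)\}g(Y(0))$. All these quantities are identified, because $h$ and $g$ vanish on units whose disease status is unresolved at $\tau$.

**Proposition 1.** *Assumptions 1–4 are compatible with the laws of $Y(0)$ and $Y(1)$ if and only if $\underline\eta_0\le\overline\eta_1$. In that case the following hold.*

*(a) The identified set of $(\Delta_{ad}(h),\Delta_{nd}(g))$ is the union of the rectangles*
$$\left[\frac{x_1-x_0-K_{ad}(\eta_1-\eta_0)}{\eta_0},\ \frac{K_{ad}(\eta_0)-x_0}{\eta_0}\right]\times\left[\frac{y_1-K_{nd}(1-\eta_1)}{1-\eta_1},\ \frac{y_1-y_0+K_{nd}(\eta_1-\eta_0)}{1-\eta_1}\right]$$
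*over $\eta_a\in[\underline\eta_a,\overline\eta_a]$ with $\eta_0\le\eta_1$.*

*(b) With $\overline m=\min(\overline\eta_0,\overline\eta_1)$, the identified set of $\Delta_{ad}(h)$ is $[\mathcal L,\mathcal U]$, where*
$$\mathcal L=\frac{x_1-x_0-K_{ad}(\overline\eta_1-\underline\eta_0)}{\underline\eta_0},\qquad \mathcal U=\max_{\underline\eta_0\le m\le\overline m}\frac{K_{ad}(m)-x_0}{m}.$$

*(c) For $h=I\{T_j\le t\}$,*
$$\mathcal L=\max\left\{0,\ 1-\frac{\overline\eta_1-x_1}{\underline\eta_0}\right\}-\frac{x_0}{\underline\eta_0},\qquad \mathcal U=\frac{\min(m^*,x_1)-x_0}{m^*}.$$
*Here $m^*$ is the point of $[\underline\eta_0,\overline m]$ nearest to $x_1$ if $x_1\ge x_0$, and $m^*=\overline m$ otherwise.*

*(d) Parts (b) and (c) give the identified set of $-\Delta_{nd}(g)$ when $(x_0,x_1,K_{ad},\underline\eta_0,\overline\eta_0,\overline\eta_1)$ is replaced by $(y_1,y_0,K_{nd},1-\overline\eta_1,1-\underline\eta_1,1-\underline\eta_0)$.*

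See Section A.1 of the SM for the proof. When $\tau=\infty$, parts (b)–(d) reduce to the classical trimming bounds, and we claim no novelty for that case. Even then, they tighten three of NG's six bounds. For instance, NG's lower bounds in the $ad$ stratum have $\Pr[T_j(1)>t]$ where (c) has the smaller number $\Pr[T_j(1)>t,\ D(1)=1]$.

When $\tau<\infty$, the upper bound may be attained at an interior stratum size. It is therefore not enough to evaluate NG's formulas at the extreme values of $\eta_0$ and $\eta_1$; see Example 1.

We next impose NG's ranking assumption at all times.

**Assumption 5** (*Ranking*). If $\pi_{dh}>0$, then $\Pr[T_1(1)\le s\mid ad]\ge\Pr[T_1(1)\le s\mid dh]$ for every $s$.

**Proposition 2.** *Under Assumptions 1–5, for $j=1,2$ and $h=I\{T_j\le t\}$, the smallest point of the identified set of $\Delta_{j,ad}(t)$ is*
$$\widetilde{\mathcal L}_j(t)=\max_{0\le s\le t}\left\{\frac{\Pr[T_1(1)\le s]}{\overline\eta_1}-\frac{\Pr[T_1(1)\le s,\ T_j(1)>t]}{\underline\eta_0}\right\}-\frac{x_0}{\underline\eta_0}.$$

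The proof is in Section A.2. For $j=1$ and $\tau=\infty$, this is the bound in NG's Proposition 2. For $j=2$, it turns an assumption about onset into a bound for death. A related use of auxiliary survival information appears in Yang and Small (2016).

### 3.2 Bounds under frailty assumptions

We now drop Assumptions 4 and 5. *NG's frailty model*, parts (i)–(iii) of their Assumption 6, makes the two worlds independent given $(\gamma_0,\gamma_1)$. The conditional hazards in world $a$ are
$$\gamma_a\widetilde\lambda_{01}(t\mid a),\qquad\gamma_a\widetilde\lambda_{02}(t\mid a),\qquad\gamma_a\widetilde\lambda_{12}(t\mid a,t_1),\tag{1}$$
the last being the hazard of death after onset at $t_1$. The frailty cancels from the ratio of the first two hazards. We retain only this feature and the conditional independence.

**Assumption 6** (*Unspecified frailty*). There is a random element $\gamma$ such that

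(i) $\{T_1(0),T_2(0)\}$ and $\{T_1(1),T_2(1)\}$ are independent given $\gamma$;

(ii) $D(a)$ is independent of $\gamma$ given $T(a)$, for $a=0,1$.

Here $\gamma$ may be multivariate or time-varying, and it may affect survival after onset in any way. Assumption 6 is an alternative to order preservation. Indeed, it forces $\pi_{dp}>0$ whenever $\eta_0>0$ and $p_1<1$.

To state the result, let $P_a=p_a(T(a))$. Given $T(a)=s$, draw $H_a$ from the law of $h(Y(a))$ given $T(a)=s$ and $D(a)=1$, with $H_a=0$ if $p_a(s)=0$. The measure
$$\mu_a(\cdot)=\Pr[(P_a,H_a)\in\cdot\,,\ T(a)\le\tau]$$
is identified. On the event $T(a)>\tau$ we know only that $H_a=0$ and $P_a\in J_a$.

Accordingly, let $\mathcal C$ be the set of laws of $(P_0,H_0,P_1,H_1)$ under which each $(P_a,H_a)$ has law $\mu_a+u_a(\varrho_a\otimes\delta_0)$, for some probability measure $\varrho_a$ on $J_a$. We assume throughout this subsection that
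$$\underline\pi=\min_{\mathcal C}E(P_0P_1)>0 .$$

**Proposition 3.** *Under Assumptions 1–3 and 6, the identified set of*
$$\big(\pi_{ad},\ \pi_{ad}E[h(Y(0))\mid ad],\ \pi_{ad}E[h(Y(1))\mid ad]\big)$$
*is the range of $\big(E(P_0P_1),\ E(P_0P_1H_0),\ E(P_0P_1H_1)\big)$ over $\mathcal C$. In particular, the identified set of $\Delta_{ad}(h)$ is $[\mathcal L^F,\mathcal U^F]$, where*
$$\mathcal L^F=\min_{\mathcal C}\frac{E[P_0P_1(H_1-H_0)]}{E(P_0P_1)},\qquad \mathcal U^F=\max_{\mathcal C}\frac{E[P_0P_1(H_1-H_0)]}{E(P_0P_1)}.$$
*The same holds in the $nd$ stratum, with $h$, $D(a)$, $p_a$ and $J_a$ replaced by $g$, $1-D(a)$, $1-p_a$ and $1-J_a$.*

The proof is in Section A.3. Without Assumption 6, one would have to optimize over couplings of the indicators $D(a)$. The assumption replaces these indicators by the less variable probabilities $P_a$, and this is what narrows the bounds.

One might expect a scalar Gamma frailty to give narrower bounds than Assumption 6. For first-event effects, it does so only if its variance is restricted. Let $\mathcal I(\theta_0,\theta_1)$ be the identified set of an effect under Assumptions 1–3 and model (1), when $\gamma_a$ is Gamma with mean one and variance $\theta_a>0$. The copula and the baseline hazards are unrestricted.

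**Proposition 4.**

*(a) For every $(\theta_0,\theta_1)$ and every copula, some baseline hazards in (1) reproduce the laws of $Y(0)$ and $Y(1)$ and satisfy Assumption 3.*

*(b) For a first-event effect, $\mathcal I(\theta_0',\theta_1')\subseteq\mathcal I(\theta_0,\theta_1)$ whenever $\theta_0'\le\theta_0$ and $\theta_1'\le\theta_1$. Furthermore,*
$$(\mathcal L^F,\mathcal U^F)\ \subseteq\ \bigcup_{\theta>0}\mathcal I(\theta,\theta)\ \subseteq\ [\mathcal L^F,\mathcal U^F].\tag{2}$$

*(c) If the hazard of death after onset is given its own Gamma frailty in each world, with the same variance, then (2) holds for every effect.*

The proof is in Section A.4. Part (a) is a version of the familiar non-identifiability of frailties (see Putter and van Houwelingen, 2015). NG can estimate $\theta_a$ because their fitted model also requires $\widetilde\lambda_{12}$ to be free of $t_1$. Our bounds remain valid under that extra restriction.

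Part (b) shows that the bounds are sharp within NG's own model. It also provides an ordered sensitivity analysis: a conclusion that holds for all copulas at variance $\theta$ holds for all copulas at every smaller variance.

The next result makes the bounds explicit under complete follow-up. For non-negative variables $X,X'$ with quantile functions $Q_X,Q_{X'}$, write
$$\langle X,X'\rangle^+=\int_0^1Q_X(v)Q_{X'}(v)\,dv,\qquad\langle X,X'\rangle^-=\int_0^1Q_X(v)Q_{X'}(1-v)\,dv .$$

**Proposition 5.** *Suppose that Assumptions 1, 2 and 6 hold, $\tau=\infty$, and $p_0,p_1>0$.*

*(a) If $h$ is an indicator, the identified set of $E[h(Y(a))\mid ad]$ is*
$$\left[\frac{N^-}{N^-+M^+},\ \frac{N^+}{N^++M^-}\right],$$
*where $N^\pm=\langle P_{1-a},P_aH_a\rangle^\pm$ and $M^\pm=\langle P_{1-a},P_a(1-H_a)\rangle^\pm$.*

*(b) If $0\le h\le1$ and $\kappa_a=\sup p_a/\inf p_a<\infty$, then*
$$\left|\Delta_{ad}(h)-\left(\frac{x_1}{\eta_1}-\frac{x_0}{\eta_0}\right)\right|\le\sum_{a=0}^1\frac{\sqrt{\kappa_a}-1}{\sqrt{\kappa_a}+1}.$$

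*(c) Suppose that $T(0)$ and $T(1)$ have positive densities on $(0,\infty)$. The following are equivalent:*

- *$\Delta_{1,ad}(t)$ is point identified at two distinct times $t>0$;*
- *$p_0$ and $p_1$ are both constant almost everywhere;*
- *$\Delta_{ad}(h)=x_1/\eta_1-x_0/\eta_0$ for every $h$ and every compatible law.*

The proof is in Section A.5, and the same statements hold for the $nd$ stratum with $1-p_a$ in place of $p_a$.

The quantity $x_1/\eta_1-x_0/\eta_0$ is the naive contrast between diseased units in the two arms. By (b), its bias is controlled by $\kappa_0$ and $\kappa_1$, which are features of the data and need not be chosen by the analyst. By (c), it is exactly causal when $\lambda_{01}$ and $\lambda_{02}$ are proportional within each arm, whatever the frailty law.

### 3.3 Right censoring

We justify the reduction to the laws of $Y(0)$ and $Y(1)$. For $t<\tau$, let $Y^t$ be defined like $Y$, with $t$ in place of $\tau$. Put $G_a(s)=\Pr[C(a)\ge s]$. The Kaplan–Meier formula identifies $G_a(s)$ wherever $\Pr[T_2(a)\ge s]>0$. For bounded $f$, inverse weighting gives
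$$E[f(Y^t(a))]=E\left[\frac{I\{C\ge\min(T_2,t)\}\,f(Y^t)}{G_a(\min(T_2,t))}\ \middle|\ A=a\right],\tag{3}$$
and the integrand is observed. Letting $t\uparrow\tau$ identifies the law of $Y(a)$.

Conversely, the observations in arm $a$ are a function of $Y(a)$ and the independent variable $C(a)\le\tau$. Two event-time laws that agree on $Y(0)$ and $Y(1)$ therefore cannot be distinguished.

### 3.4 Inclusion of covariates

Let $Z$ be a baseline covariate with finitely many values. Suppose that the assumptions of Proposition 1 or 3 hold within each level, with no restriction across levels. Let $\Phi_z(c)$ be the maximum of $\pi_{ad}\{\Delta_{ad}(h)-c\}$ over the laws allowed at level $z$. Under order preservation, for example,
$$\Phi_z(c)=\max_{\underline\eta_{0,z}\le m\le\overline m_z}\{K_{ad,z}(m)-x_{0,z}-cm\}.$$

The maximizing laws can be chosen separately at each level. Hence the population effect can be at least $c$ if and only if $\sum_z\Pr(Z=z)\Phi_z(c)\ge0$. This sum is continuous and strictly decreasing in $c$, so its root is the sharp upper bound. Using minima gives the lower bound. The device is due to Dinkelbach (1967), and Semenova et al. (2026) develop it for principal strata.

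## 4 Estimation and computation

The bounds in Propositions 1 and 2 can be estimated by substituting the sample version of (3). No smoothing is needed.

For Proposition 3, represent the units with $T(a)>\tau$ by a single symbol $*$, and put $\overline\mu_a=\mu_a+u_a\delta_*$. Give a pair of points the payoff $p_0p_1(h_1-h_0-c)$. Whenever the point from arm $a$ is $*$, set $h_a=0$ and maximize the payoff over $p_a\in J_a$. Let $\Phi(c)$ be the largest expected payoff over couplings of $\overline\mu_0$ and $\overline\mu_1$. This is an ordinary optimal transport problem, and it is a linear program when the two measures are discrete.

Section A.6 shows that $\mathcal U^F$ is the unique root of $\Phi$, and that this root is stable in the following sense. Let $0\le h\le1$. Use the distance $|p-p'|+|h-h'|$, with $*$ at distance 2 from every other point. If estimates or discretizations of $\overline\mu_a$ have Wasserstein-1 errors $\epsilon_a$, then any resulting root $\widehat{\mathcal U}^F\in[-1,1]$ satisfies
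$$|\widehat{\mathcal U}^F-\mathcal U^F|\le 2(\epsilon_0+\epsilon_1)/\underline\pi .\tag{4}$$
The lower bound is handled by minimizing instead.

## 5 Numerical illustration

Both examples are exact population calculations for $\Delta_{1,ad}(t)$.

**Example 1** (*Finite follow-up*). Let $(d_0,u_0)=(0.20,0.30)$, $(d_1,u_1)=(0.40,0.15)$, $(x_0,x_1)=(0.06,0.30)$ and $J_0=J_1=[0,1]$. Then $\eta_0$ ranges over $[0.20,0.50]$. NG's upper bound equals $0.70$ and $0.48$ at the two ends of this range, and neither value is valid. Proposition 1 gives $[-0.30,0.80]$, with the upper end attained at $\eta_0=0.30$.

**Example 2** (*Complete follow-up*). Let $F_a$ be the distribution function of $T(a)$. Take $p_0\equiv0.4$ and $p_1=0.7-0.2F_1$, and suppose that $F_0(t)=0.4$ and $F_1(t)=0.6$. Then $(\eta_0,\eta_1)=(0.4,0.6)$ and $(x_0,x_1)=(0.16,0.384)$.

Under Assumption 6, the treated risk in the $ad$ stratum is $0.64$, because $p_0$ is constant. Proposition 5(a) places the control risk in $[0.36,0.44]$. The resulting bounds are as follows.

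| Assumption | Result | Bounds |
|---|---|---|
| Order preservation | NG, Proposition 1 | $[-0.40,\ 0.56]$ |
| Order preservation | Proposition 1 | $[0.06,\ 0.56]$ |
| Unspecified frailty | Proposition 3 | $[0.20,\ 0.28]$ |

## 6 Discussion

We have determined what can be learned about always-diseased and never-diseased effects under each of NG's two approaches, with the end of follow-up taken into account. Much of the identifying power of the frailty approach does not depend on the frailty distribution. It comes from the cancellation of the frailty in the ratio of the cause-specific hazards. Plotting that ratio over time shows how much the unknown cross-world dependence can matter.

One sharpness question remains open. For effects involving death after onset, Proposition 3 is sharp under Assumption 6 and under the two-frailty model of Proposition 4(c). It is valid when a single frailty multiplies all three hazards, but we do not claim that it is sharp there. We have also not treated delayed entry or the limiting distribution of the estimated bounds.

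## Supplementary Materials

A *completion* in world $a$ is a law for $(T_1(a),T_2(a))$ that agrees with the identified law of $Y(a)$ and satisfies Assumption 3. Completions can be built as follows.

1. Give $T(a)$ any density of mass $u_a$ on $(\tau,\infty)$.
2. Choose any measurable $p_a$ with values in $J_a$ on $(\tau,\infty)$.
3. Extend the conditional laws of death after onset beyond $\tau$ by any densities.

Since $T(a)$ has no atoms, step 2 can give $p_a(T(a))$ any law $\varrho_a$ on $J_a$, conditionally on $T(a)>\tau$.

### A.1 Proof of Proposition 1

Order preservation gives $\pi_{ad}=\eta_0$, $\pi_{dh}=\eta_1-\eta_0$ and $\pi_{nd}=1-\eta_1$. In particular $\underline\eta_0\le\overline\eta_1$ is necessary. It also gives
$$\Delta_{ad}(h)=\frac{E[h(Y(1));ad]-x_0}{\eta_0},\qquad\Delta_{nd}(g)=\frac{y_1-E[g(Y(0));nd]}{1-\eta_1}.$$
The integral of $D(1)h(Y(1))$ over an event of probability $m$ is at most $K_{ad}(m)$. Applying this to $ad$ and to $dh$ yields
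$$x_1-K_{ad}(\eta_1-\eta_0)\le E[h(Y(1));ad]\le K_{ad}(\eta_0).\tag{5}$$
In the same way,
$$y_0-K_{nd}(\eta_1-\eta_0)\le E[g(Y(0));nd]\le K_{nd}(1-\eta_1).\tag{6}$$
So the pair of effects lies in the stated rectangle.

Conversely, fix an admissible $(\eta_0,\eta_1)$ and completions with these disease probabilities. Split the diseased units of world 1 into an $ad$ part of mass $\eta_0$ and a $dh$ part of mass $\eta_1-\eta_0$. Because $h\ge0$, assigning the largest values of $h$ to $ad$ attains the upper end of (5), with ties broken at random. Assigning them to $dh$ attains the lower end. Mixing the two rules attains every value in between.

Separately, split the non-diseased units of world 0 into an $nd$ part of mass $1-\eta_1$ and a $dh$ part of mass $\eta_1-\eta_0$. Any value in (6) can be attained in the same way. Now couple, independently within each pair of groups:

- the $ad$ part with the diseased units of world 0;
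- the two $dh$ parts with each other;
- the $nd$ part with the non-diseased units of world 1.

The masses agree and order preservation holds. This proves (a) and the compatibility claim.

The admissible pairs $(\eta_0,\eta_1)$ form a compact convex set, and the endpoints of the rectangles are continuous on it. The projection on the first coordinate is therefore a closed interval, whose upper end is $\mathcal U$.

The lower endpoint is non-increasing in $\eta_1$, so we take $\eta_1=\overline\eta_1$. Since $x_1=K_{ad}(\overline\eta_1)$, it then equals
$$\frac1{\eta_0}\int_{1-\overline\eta_1}^{1-\overline\eta_1+\eta_0}Q(v)\,dv-\frac{x_0}{\eta_0}.$$
Both terms are non-decreasing in $\eta_0$, which proves (b).

For an indicator, $K_{ad}(m)=\min(m,x_1)$. If $x_1\ge x_0$, the function $\{\min(m,x_1)-x_0\}/m$ is non-decreasing up to $x_1$ and non-increasing afterwards. If $x_1<x_0$, every admissible $m$ satisfies $m\ge x_0>x_1$, and the function is increasing. This proves (c). Exchanging the arms and replacing $D$ by $1-D$ preserves Assumption 4, and gives (d). ∎

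### A.2 Proof of Proposition 2

For finite $s$, put
$$M(s)=\Pr[T_1(1)\le s,\ T_j(1)\le t],\qquad N(s)=\Pr[T_1(1)\le s,\ T_j(1)>t],$$
and let $F=M+N$. Assumption 5 is equivalent to $\Pr[T_1(1)\le s,\ ad]\ge(\eta_0/\eta_1)F(s)$ for all $s$. Hence
$$\Pr[T_j(1)\le t\mid ad]\ge\frac{F(s)}{\eta_1}-\frac{N(s)}{\eta_0}\ge\frac{F(s)}{\overline\eta_1}-\frac{N(s)}{\underline\eta_0}.$$
Together with $x_0/\eta_0\le x_0/\underline\eta_0$, this proves validity.

For attainment, take completions with $\eta_0=\underline\eta_0$ and $\eta_1=\overline\eta_1$. Let $r=\eta_0/\eta_1\le1$ and
$$e=\max_{s\le t}\{rF(s)-N(s)\},$$
attained at $s^*$. We have $rF-N=rM-(1-r)N$, and $M$ is constant after $t$. So $e$ is also the supremum over all $s$. It follows that $0\le e\le M(s^*)$ and $0\le\eta_0-e\le\lim_{s\to\infty}N(s)$.

Among the diseased units of world 1, assign two groups to $ad$. The first has mass $e$ and consists of the earliest onsets with $T_j(1)\le t$. The second has mass $\eta_0-e$ and consists of the earliest onsets with $T_j(1)>t$. Then
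$$\Pr[T_1(1)\le s,\ ad]=\min\{M(s),e\}+\min\{N(s),\eta_0-e\}.$$

We check that each of the four possible sums is at least $rF(s)$. This is immediate for $M(s)+N(s)$, for $e+N(s)$ and for $\eta_0$. For the remaining sum $M(s)+\eta_0-e$ there are two cases.

- If $s\ge s^*$, then $e\le M(s)$, so the sum is at least $\eta_0\ge rF(s)$.
- If $s<s^*$, then $e\le\eta_0-N(s)$, so the sum is at least $F(s)$.

Thus Assumption 5 holds. Completing the coupling as in Section A.1 gives the effect $(e-x_0)/\eta_0=\widetilde{\mathcal L}_j(t)$. ∎

### A.3 Proof of Proposition 3

*Every compatible law yields a member of $\mathcal C$.* Given $\gamma$, carry out the following draws independently for $a=0,1$. Draw $T_a^*$ from the conditional law of $T(a)$, and put $P_a=p_a(T_a^*)$. If $P_a>0$, draw $H_a$ from the law of $h(Y(a))$ given $\gamma$, $T(a)=T_a^*$ and $D(a)=1$. Otherwise put $H_a=0$.

Assumption 6(ii) says that $\Pr[D(a)=1\mid\gamma,T(a)]=p_a(T(a))$. Therefore, for bounded $f$,
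$$E[D(a)f\{T(a),h(Y(a))\}\mid\gamma]=E[P_af(T_a^*,H_a)\mid\gamma].\tag{7}$$
Integrate (7) over $\gamma$. This shows that, given $T_a^*=s$ with $p_a(s)>0$, the variable $H_a$ has the law of $h(Y(a))$ given $T(a)=s$ and $D(a)=1$. Hence the law of $(P_0,H_0,P_1,H_1)$ belongs to $\mathcal C$.

By Assumption 6(i) and (7),
$$E[D(0)D(1)h(Y(1))]=E\big[E(P_0\mid\gamma)\,E(P_1H_1\mid\gamma)\big]=E(P_0P_1H_1).$$
The other two moments follow in the same way.

*Every member of $\mathcal C$ is attained.* Choose completions with the given $\varrho_0,\varrho_1$, and define
$$\Lambda_a(t)=-\log\Pr[T(a)>t],\qquad B_a(t\mid s)=-\log\Pr[T_2(a)>t\mid T_1(a)=s].$$
Where $p_a(s)=0$, take $B_a(\cdot\mid s)$ from any density on $(s,\infty)$. Let $W_a,W_a'$ be standard exponential and $V_a$ uniform on $(0,1)$, all three independent. Using generalized inverses, set $T=\Lambda_a^{-1}(W_a)$ and
$$(T_1(a),T_2(a))=\begin{cases}\big(T,\ B_a^{-1}(W_a'\mid T)\big),&V_a\le p_a(T),\\(\infty,\ T),&V_a>p_a(T).\end{cases}\tag{8}$$
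This generates the completion.

Write $\mathbf W_a=(W_a,W_a')$. Let $P_a=p_a(T)$, and let $H_a$ be the value of $h(Y(a))$ in the first case of (8), or zero if $P_a=0$. Then $(P_a,H_a)$ is a function of $\mathbf W_a$, it has the required marginal law, and
$$E[D(a)\mid\mathbf W_a]=P_a,\qquad E[D(a)h(Y(a))\mid\mathbf W_a]=P_aH_a.\tag{9}$$

Now draw $(P_0,H_0,P_1,H_1)$ from the given member of $\mathcal C$. Then draw each $\mathbf W_a$ from its conditional law given $(P_a,H_a)$. Take $V_0,V_1$ independent of each other and of these variables, and put $\gamma=(\mathbf W_0,\mathbf W_1)$. Assumption 6 holds, and (9) gives the three moments.

Finally, $\mathcal C$ is convex and weakly compact, the three moments are continuous and linear on it, and $E(P_0P_1)\ge\underline\pi>0$. The ratio therefore has a closed interval as its range. For the $nd$ stratum, use the second case of (8) in place of the first. ∎

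### A.4 Proof of Proposition 4

*Step 1: a Gamma frailty is a noisy measurement of the first event time.* Fix a world and a completion, drop the index $a$, and put $k=1/\theta$. Let $\widetilde\Lambda$ be the integral of $\widetilde\lambda=\widetilde\lambda_{01}+\widetilde\lambda_{02}$. In model (1), $\Pr(T>t)=\{1+\widetilde\Lambda(t)/k\}^{-k}$. The model therefore matches the law of $(T,D)$ exactly when
$$\widetilde\Lambda=k(e^{\Lambda/k}-1),\qquad\widetilde\lambda_{01}=p\widetilde\lambda,\qquad\widetilde\lambda_{02}=(1-p)\widetilde\lambda .$$

With $W=\Lambda(T)$ and $\xi=k\gamma$, the joint density of $(\xi,W)$ is then
$$\xi^ke^{w/k}\exp(-\xi e^{w/k})/\Gamma(k+1).$$
A change of variables shows that $R=\xi e^{W/k}$ is Gamma with shape $k+1$ and rate one, and is independent of $W$. This restates the classical formula for frailty among those who fail at a given age (Vaupel, Manton and Stallard, 1979). Consequently,
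$$\zeta:=-k\log(k\gamma)=W+N_k,\qquad N_k=-k\log R\ \text{ independent of }W.\tag{10}$$
The variable $\zeta$ is a one-to-one function of $\gamma$.

For death after onset at time $s$, take the cumulative baseline hazard
$$\widetilde\Lambda_{12}(t\mid s)=ke^{\Lambda(s)/k}\big(e^{B(t\mid s)/(k+1)}-1\big).$$
Since $D$ is independent of $\gamma$ given $T$, we get
$$\Pr(T_2>t\mid T_1=s)=E\exp\big\{-R\,(e^{B(t\mid s)/(k+1)}-1)\big\}=e^{-B(t\mid s)}.$$
Every completion is thus reproduced at every variance. The copula plays no role, and (a) follows.

*Step 2: nesting.* We have $Ee^{i\omega N_k}=\Gamma(k+1-ik\omega)/\Gamma(k+1)$. The Weierstrass product for the Gamma function writes this as
$$e^{ic_k\omega}\prod_{j\ge1}\frac{e^{-i\omega b_j}}{1-i\omega b_j},\qquad b_j=\frac{k}{k+j},$$
for a real constant $c_k$ (see also Gordon, 1994). If $k'>k$, the corresponding coefficients satisfy $b_j'>b_j$. The ratio
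$$\frac{1-i\omega b_j}{1-i\omega b_j'}=\frac{b_j}{b_j'}+\Big(1-\frac{b_j}{b_j'}\Big)\frac1{1-i\omega b_j'}$$
is then the characteristic function of a variable with mean $b_j'-b_j$ and variance $b_j'^2-b_j^2$.

These variances are summable, so the sum of independent centered copies converges. Hence $N_{k'}$ has the law of $N_k$ plus an independent variable. By (10), there is a Markov chain $W\to\zeta\to\zeta'$ in which $(W,\zeta)$ corresponds to variance $1/k$ and $(W,\zeta')$ to variance $1/k'$. This is a garbling in the sense of Blackwell (1953).

Take any model with the smaller variances. It specifies two completions and a joint law for $(\zeta_0',\zeta_1')$. Draw $\zeta_a$ from its conditional law given $\zeta_a'$, independently in the two worlds. Use the law of $(\zeta_0,\zeta_1)$, with the same completions, to define a model with the larger variances.

By the Markov property, both models give the same law to $(W_0,W_1)$. In both, given $(W_0,W_1)$, the indicators $D(a)$ are independent with success probabilities $p_a(T(a))$. So the two models have the same first-event effects, which proves the nesting.

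*Step 3: approaching the bounds.* The second inclusion in (2) holds because model (1) satisfies Assumption 6. For the first, fix a member of $\mathcal C$. For a first-event effect, $(P_a,H_a)$ is a function of $W_a$ alone. As in Section A.3, realize the given member on a coupling of $W_0$ and $W_1$.

Put $\zeta_a=W_a+N_{k,a}$, where the two noise terms are independent copies of $N_k$, independent of $(W_0,W_1)$. By (10), the law of $(\zeta_0,\zeta_1)$ defines a joint frailty law with Gamma marginals of variance $1/k$. This law has a density. In the resulting model (1), conditional independence and (9) give
$$\pi_{ad}=E\big[E(P_0\mid\zeta_0)\,E(P_1\mid\zeta_1)\big],$$
$$\pi_{ad}\Delta_{ad}(h)=E\big[E(P_0\mid\zeta_0)\,E(P_1H_1\mid\zeta_1)-E(P_0H_0\mid\zeta_0)\,E(P_1\mid\zeta_1)\big].\tag{11}$$

As $k\to0$, $R$ converges in law to a standard exponential variable, so $N_k\to0$ in probability. Let $f$ be bounded and measurable. Choose a bounded, uniformly continuous $f_\varepsilon$ with $\|f(W)-f_\varepsilon(W)\|_2<\varepsilon$. Conditional expectation is the best predictor in $L^2$, so
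$$\|f(W)-E\{f(W)\mid W+N_k\}\|_2\le\varepsilon+\|f_\varepsilon(W)-f_\varepsilon(W+N_k)\|_2 .$$
The last term tends to zero.

Each conditional expectation in the two displays for $\pi_{ad}$ and $\pi_{ad}\Delta_{ad}(h)$ therefore converges in $L^2$ to the variable inside it. The effect converges to $E[P_0P_1(H_1-H_0)]/E(P_0P_1)$. In particular, both $\mathcal L^F$ and $\mathcal U^F$ are approached as $\theta\to\infty$.

*Step 4: intermediate values.* Let $c\in(\mathcal L^F,\mathcal U^F)$. For small $k$, Step 3 gives two models with the same variance whose effects lie on opposite sides of $c$. Their completions can be chosen with the same $\Lambda_a$ and $B_a$, differing only in $p_a$ beyond $\tau$.

Interpolate linearly between the two functions $p_a$, and simultaneously between the two joint frailty laws. Every intermediate model is admissible. By (11), its effect is a ratio of polynomials in the interpolation parameter, with denominator at least $\underline\pi$. Some intermediate model therefore has effect $c$. The same steps apply to the $nd$ stratum, and (b) follows.

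*Step 5: two frailties.* In each world, let $\gamma_a'$ be a Gamma frailty of variance $1/k$, independent of $\gamma_a$. Let the cumulative hazard of death after onset be $\gamma_a'\,k(e^{B_a(t\mid s)/k}-1)$. This model satisfies Assumption 6.

By the calculation in Step 1, the model is generated by (8), with $(W_a',\gamma_a')$ an independent copy of $(W_a,\gamma_a)$. Thus (10) holds for the vector $\mathbf W_a$, with independent noise in each coordinate. For any $h$, the pair $(P_a,H_a)$ is a function of $\mathbf W_a$. Steps 3 and 4 now apply with $\mathbf W_a$ in place of $W_a$, which proves (c). ∎

### A.5 Proof of Proposition 5

Since $\tau=\infty$, $\mathcal C$ is the set of all couplings of $\mu_0$ and $\mu_1$. By Proposition 3,
$$E[h(Y(a))\mid ad]=\frac{N}{N+M},\qquad N=E(P_{1-a}P_aH_a),\quad M=E\{P_{1-a}P_a(1-H_a)\}.$$

(a) The rearrangement inequality states that $\langle X,X'\rangle^-\le E(XX')\le\langle X,X'\rangle^+$. Equality holds for the countermonotone and comonotone couplings, respectively (Cambanis, Simons and Stout, 1976). This gives the stated bounds.

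Let $S=P_a(2H_a-1)$. Then $P_aH_a=\max(S,0)$ and $P_a(1-H_a)=\max(-S,0)$. Coupling $P_{1-a}$ comonotonically with $S$ attains $N^+$ and $M^-$ together. The countermonotone coupling attains $N^-$ and $M^+$. Mixtures of the two give the intermediate values.

(b) Put $q=x_a/\eta_a$ and $\kappa=\kappa_{1-a}$. Bounding $P_{1-a}$ by its extreme values gives
$$\frac{q}{q+\kappa(1-q)}\le\frac N{N+M}\le\frac{\kappa q}{\kappa q+1-q}.$$
Over $q\in[0,1]$, each outer expression differs from $q$ by at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Summing over $a$ proves the claim.

(c) By (b), the second statement implies the third, and the third implies the first. It remains to show that the first implies the second.

Suppose that $\Delta_{1,ad}(t)$ equals $c$ under every coupling. Here $H_a=I\{T(a)\le t\}$. Put $X_a=(P_a,P_aH_a)^\top$. Then every coupling satisfies
$$E(X_0^\top\Omega X_1)=0,\qquad\Omega=\begin{pmatrix}-c&1\\-1&0\end{pmatrix}.$$

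For any vectors $v,w$ and small $\varepsilon$, the function
$$1+\varepsilon\,\{v^\top(X_0-EX_0)\}\{w^\top(X_1-EX_1)\}$$
is the density of a coupling with respect to the independent coupling. Comparing the two couplings gives $\Sigma_0\Omega\Sigma_1=0$, where $\Sigma_a$ is the covariance matrix of $X_a$. Since $\det\Omega=1$, the ranks of $\Sigma_0$ and $\Sigma_1$ sum to at most two.

Each $X_a$ has positive probability on both of the rays $\{(p,0):p>0\}$ and $\{(p,p):p>0\}$. So both ranks equal one, and each $X_a$ lies on a line. A line that meets both rays meets each of them in a single point. Therefore $p_a$ is almost everywhere constant on $(0,t]$ and on $(t,\infty)$. If this holds at two distinct times, $p_a$ is almost everywhere constant. ∎

### A.6 Proof of the claims in Section 4

Take a member of $\mathcal C$, and replace the component $u_a(\varrho_a\otimes\delta_0)$ of each marginal by $u_a\delta_*$. This yields a coupling of $\overline\mu_0$ and $\overline\mu_1$ whose payoff is at least as large. Conversely, in any such coupling, replace each $*$ by a maximizing endpoint of $J_a$. This yields a member of $\mathcal C$ with the same payoff. Hence
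$$\Phi(c)=\max_{\mathcal C}E[P_0P_1(H_1-H_0-c)].$$
It follows that $\Phi(\mathcal U^F)=0$, and that $\Phi(c')\le\Phi(c)-\underline\pi(c'-c)$ for $c'>c$. So the root is unique.

For $0\le h\le1$ and $|c|\le1$, the payoff is 2-Lipschitz in each argument. Composing a coupling with optimal transports between the true and approximate marginals changes its payoff by at most $2(\epsilon_0+\epsilon_1)$. This holds in both directions, so $|\widehat\Phi-\Phi|\le2(\epsilon_0+\epsilon_1)$ on $[-1,1]$. Evaluating at a root of $\widehat\Phi$ gives (4). ∎
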